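\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{defn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}[section]

\title{An Exact Criterion for Finite Limit Sets\\ in Vector-Valued Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider gossip among agents with vector-valued states, where the updates come from a finite set of stochastic matrices and are ordered by a walk in a finite directed graph. Bayram, Belabbas and Ba\c{s}ar gave a sufficient condition for the product of the updates to have finitely many limit points, namely $w$-holonomy over a bridgeless network. We give a necessary and sufficient one. Every infinite exhaustive walk has a finite limit set if and only if the exhaustive closed walks have a uniform spectral gap and only finitely many spaces of periodic vectors. When each closed walk fixes a positive weight vector of its own, the criterion holds and we bound the size of the limit set. If the directed graph is also strongly connected, we determine the limit set of almost every random walk, and we show that the limits of these walks lie in one finite set exactly when some weight vector has a finite orbit. For rational matrices, deciding whether all walks have finite limit sets is PSPACE-complete.

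\textbf{Keywords:} Consensus; Gossiping; Holonomy; Products of Stochastic Matrices; Limit Sets; Decidability
\end{abstract}

\section{Introduction}\label{sec:intro}

In a gossip process, neighboring agents meet in pairs and replace their states by weighted averages. The state of the network is thus multiplied by a growing product of stochastic matrices. If the agents hold vectors and the matrices may have zero entries, this product need not converge. It can keep moving between finitely many limit points, or it can have infinitely many of them.

Chen, Belabbas and Liu~\cite{CBL} approached scalar gossip through \emph{holonomy}, the change in a weight vector carried around a cycle of the network. Bayram, Belabbas and Ba\c{s}ar~\cite{BBB} extended this approach to vector-valued states. They assume that the network is bridgeless, that one positive weight vector $w$ is periodic around every cycle, and that the orbits of distinct cycles meet only in $w$. From these orbits they build a finite \emph{derived graph}. Their main theorem states that each infinite exhaustive walk in this graph yields a product with a finite limit set, and it describes the limit points.

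Those hypotheses are sufficient but not necessary, which leaves three questions:
\begin{enumerate}
\item Exactly when do all exhaustive walks have finite limit sets?
\item What does a common weight vector contribute, and is it needed for that purpose?
\item Can finiteness of the limit sets be decided from the matrices?
\end{enumerate}

For the first question, we replace the derived graph by an arbitrary finite \emph{schedule graph}. We also move from the periodic row vectors of a closed walk to its periodic column vectors. Finiteness turns out to be governed by the latter, together with a spectral gap. The row vectors govern a different property, the dependence of the limit on the walk, and this answers the second question. For the third, we reduce the condition on periodic vectors to an identity involving two closed walks at a time.

Our contributions are the following.
\begin{itemize}
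\item We give a necessary and sufficient condition for all infinite exhaustive walks to have finite limit sets (Theorem~\ref{thm:main}). It makes no assumption on the network, on zero patterns, or on the existence of a weight vector. We also give an exact condition for random walks in strongly connected schedule graphs (Corollary~\ref{cor:rich}).
\item Suppose that each closed walk fixes some positive weight vector. We bound the size of every limit set, sharply for schedule graphs with one node. For strongly connected schedule graphs, we compute the limit set of every walk that contains all finite walks infinitely often. We prove that these limit sets have a finite union if and only if some weight vector has a finite orbit (Theorem~\ref{thm:hol}). This covers the setting of~\cite{BBB} and amends the description of the limit points given there.
\item For rational matrices, we prove that deciding whether \emph{all} infinite walks have finite limit sets is PSPACE-complete (Theorem~\ref{thm:dec}).
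\end{itemize}

The rest of this section reviews earlier work and fixes notation. Section~\ref{sec:prelim} sets up the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:end} lists what remains open.

\textbf{Literature Review.} Much is known about sets of matrices all of whose infinite products \emph{converge}; see Wolfowitz~\cite{Wol}, Daubechies and Lagarias~\cite{DL} and, for the decision problem for consensus, Blondel and Olshevsky~\cite{BO}. Positive diagonals and symmetric zero patterns are enough for the convergence of left products from a finite set of stochastic matrices~\cite{Lor}.

Several sufficient conditions for a finite limit set are also known, and these allow infinitely many distinct factors. Touri and Nedi\'c~\cite{TN} showed that left products of doubly stochastic matrices converge up to permutations of the rows; see~\cite{BDMM} for recent work on that class. Bolouki and Malham\'e treated balanced asymmetric chains~\cite{BM13}. They also treated chains with a uniformly positive absolute probability sequence~\cite{BM16}, using the decomposition--separation theorem~\cite{Son}. Finiteness under a common weight vector can be extracted from that theory, and we do not claim it as new. We know of no earlier condition for finite limit sets that is both necessary and sufficient.

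Our proofs borrow from several sources. The factorization of limit points in Lemma~\ref{lem:tail} is a form of the classical structure theory of Pullman~\cite{Pul} and Cohn~\cite{Coh}. The role of products of least rank in random products goes back to Rosenblatt~\cite{Ros}. Lemma~\ref{lem:partition} is a relative of the partition theorem of Protasov and Voynov~\cite{PV}. The decision procedure uses the McNaughton--Zalcstein theorem~\cite{MZ} and the leaktight automata of Fijalkow, Gimbert, Kelmendi and Oualhadj~\cite{FGKO}.

\textbf{Notations and conventions.} We write $[N]=\{1,\dots,N\}$ and call its elements \emph{states}. The indicator column vector of $B\subseteq[N]$ is $\one_B$, and $\one=\one_{[N]}$. Stochastic means row stochastic, also for rectangular matrices. Probability vectors are rows, and a \emph{weight vector} is a probability vector with positive entries. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces, so stochastic matrices have norm one. The column space of $P$ is $\ran P$. Eigenvalues are counted with algebraic multiplicity.

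The \emph{pattern} $\beta(P)$ of a nonnegative matrix is the Boolean matrix of its nonzero entries. Patterns multiply as Boolean matrices. The walk $u$ followed by the walk $v$ is $u\vee v$. A \emph{closed walk} has positive length and a basepoint, and it may repeat nodes and edges. Its $k$-fold repetition is written $C^k$.

\section{Preliminaries}\label{sec:prelim}

\textbf{Gossip Process.} Let $G$ be an undirected graph on $n$ agents, each holding a vector in $\R^m$, and put $N=nm$. Each edge $e$ carries a \emph{local} stochastic matrix $A_e\in\R^{N\times N}$, which agrees with the identity outside the block belonging to the two ends of $e$. Gossiping on $e$ replaces $x\in\R^N$ by $A_ex$.

When $m$ is arbitrary, locality is no restriction. Given stochastic matrices $T_1,\dots,T_l$ of size $m$, take the complete graph on $l+1$ agents. Let the $l$ edges at the first agent apply $T_1,\dots,T_l$ to the vector of that agent, and let the other edges carry the identity. We therefore work with general stochastic matrices.

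\textbf{Schedule Graphs.} A \emph{schedule graph} $D$ is a finite directed graph with node set $Q$, loops and multiple edges allowed, in which each edge $f$ carries a stochastic matrix $A_f\in\R^{N\times N}$. We assume that there is at least one edge. Gossip in arbitrary order corresponds to one node with a loop for each edge of $G$. The derived graph of~\cite{BBB} is a schedule graph whose matrices are products of local matrices around cycles of $G$.

For a walk $\gamma=f_1f_2\cdots$ in $D$, put
\[
P_\gamma(t:s)=A_{f_t}A_{f_{t-1}}\cdots A_{f_{s+1}}\quad (t>s),\qquad P_\gamma(s:s)=I .
\]
The whole product along a finite walk $u$ is $P_u$, so that $P_{u\vee v}=P_vP_u$. The \emph{limit set} $\cL(\gamma)$ of an infinite walk is the set of accumulation points of the sequence $P_\gamma(t:0)$.

\textbf{Absorption Matrices.} Call a square stochastic matrix $P$ \emph{saturated} if $\beta(P)^2=\beta(P)$. There are $2^{N^2}$ patterns, so with $\nu:=(2^{N^2})!$ the matrix $P^\nu$ is saturated for every $P$.

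Let $P$ be saturated, with ergodic classes $K_1,\dots,K_r$. Its diagonal block on each $K_i$ is positive. We use the following standard facts~\cite{Sen}. The only eigenvalue of $P$ of modulus one is $1$, with multiplicity $r$, and
\[
\lim_{k\to\infty}P^k=E=H\Pi .
\]
Row $i$ of $\Pi\in\R^{r\times N}$ is the stationary distribution supported on $K_i$. The \emph{absorption matrix} $H\in\R^{N\times r}$ is stochastic, satisfies $PH=H$, and has the $i$th unit vector as each of its rows in $K_i$. If $H'\in\R^{N\times r}$ has these same unit rows, then
\begin{equation}\label{eq:EH}
\Pi H'=I_r,\qquad EH'=H .
\end{equation}

Renumbering the classes permutes the columns of $H$, and we call all $r!$ resulting matrices absorption matrices of $P$. They depend only on the space $\ran E=\ran H$. Indeed, the nonnegative vectors in this space are the $Hc$ with $c\ge0$, and the columns of $H$ are the generators of norm one of the extreme rays of that cone. A stochastic idempotent is saturated, so all of this applies to it.

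\section{Main Results}\label{sec:main}

\textbf{Holonomy of closed walks.} In the terminology of~\cite{BBB}, a closed walk $C$ has \emph{nonzero order} if $wP_C^k=w$ for some weight vector $w$ and some $k\ge1$. Averaging $w,wP_C,\dots,wP_C^{k-1}$ shows that $P_C$ then fixes a weight vector. Our criterion uses the dual notion, which is available for every closed walk.

\begin{defn}[Periodic Space]
The periodic space of a closed walk $C$ is
\[
U_C:=\{x\in\R^N : P_C^kx=x\text{ for some }k\ge1\}.
\]
\end{defn}

Put $E_C:=\lim_kP_C^{\nu k}$. Then $U_C=\ran E_C=\ker(P_C^\nu-I)$, and $U_{C^j}=U_C$ for $j\geq1$. The dimension of $U_C$ is the number of eigenvalues of $P_C$ of modulus one. By the absorption matrices of $C$ we mean those of $P_C^\nu$.

The walk $C$ has nonzero order if and only if $E_C$ has no zero column. In one direction we have $wE_C=w$, and in the other we may take $w=\one^\top E_C/N$. Equivalently, $P_C^\nu$ is block diagonal with positive blocks, up to relabeling. So this property depends only on patterns.

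\textbf{Exhaustive and rich walks.} Fix a set $Z$ of nodes and edges of $D$.

\begin{defn}[Exhaustive and Rich Walks]
A closed walk is exhaustive if it meets each element of $Z$. An infinite walk is exhaustive if it meets each element of $Z$ infinitely often. For strongly connected $D$, an infinite walk is rich if every finite walk of $D$ occurs in it infinitely often as a contiguous segment.
\end{defn}

The choice $Z=Q$ gives the exhaustive walks of~\cite{BBB}, and $Z=\emptyset$ gives all walks. In a strongly connected $D$, a random walk that takes each outgoing edge with a fixed positive probability is almost surely rich.

\textbf{Main Theorem.} Consider the following two conditions.
\begin{itemize}
\item[(F)] The family $\cU:=\{U_C: C\text{ an exhaustive closed walk}\}$ is finite.
\item[(S)] There is $\kappa<1$ such that, for every exhaustive closed walk $C$, each eigenvalue $\lambda$ of $P_C$ satisfies $|\lambda|=1$ or $|\lambda|\le\kappa$.
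\end{itemize}

\begin{thm}\label{thm:main}
For any schedule graph $D$ and any $Z$, the following are equivalent:
\begin{enumerate}
\item Every infinite exhaustive walk has a finite limit set.
\item The limit sets of the infinite exhaustive walks have uniformly bounded finite size.
\item Conditions {\rm(F)} and {\rm(S)} hold.
\end{enumerate}
In that case, for each infinite exhaustive walk $\gamma$ there are $r\le N$ and a stochastic $R\in\R^{r\times N}$ such that every element of $\cL(\gamma)$ equals $HR$, with $H$ an absorption matrix of an exhaustive closed walk. In particular, $|\cL(\gamma)|\le r!\,|\cU|$.
\end{thm}

For rich walks the same method gives a criterion without a spectral gap.

\begin{cor}\label{cor:rich}
Let $D$ be strongly connected, and let $r_*$ be the least dimension of a periodic space of a closed walk. If there are finitely many periodic spaces of dimension $r_*$, then every rich walk has a finite limit set. Otherwise every rich walk has an infinite limit set.
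\end{cor}

Neither of (F) and (S) implies the other. In the next two examples, $N=3$, $Z=\emptyset$, and $D$ has one node and two loops $a,b$. Coordinates that are not mentioned stay unchanged.

\begin{exmp}\label{ex:F}
Fix $\alpha\in(0,1)$. Let $a$ act by $x_3\leftarrow\frac12x_3+\frac12(\alpha x_1+(1-\alpha)x_2)$, and let $b$ swap $x_1$ and $x_2$. A closed walk that uses $a$ exactly $k$ times has eigenvalues $1,\pm1,2^{-k}$, so (S) holds. If $\alpha=\frac12$, the only periodic spaces are $\R^3$ and $\{2x_3=x_1+x_2\}$. All limit sets are then finite, although no closed walk containing $a$ has nonzero order. If $\alpha\ne\frac12$, the periodic space of $baba^k$ is spanned by $\one$ and
\[
\Bigl(1,\ 0,\ \alpha+\frac{1-2\alpha}{2^{k+1}-1}\Bigr)^{\!\top},
\]
so (F) fails. Finiteness is therefore not determined by patterns.
\end{exmp}

\begin{exmp}\label{ex:S}
Let $a$ act by $x_2\leftarrow\frac12(x_1+x_2)$ and $b$ by $(x_1,x_2)\leftarrow(x_2,x_3)$. A closed walk containing $b$ is a rotation of some $ba^{k_1}\cdots ba^{k_l}$. Its eigenvalues are $1$, $0$ and $\prod_i(1-2^{-k_i})$, so its periodic space is $\R\one$. The other closed walks have periodic space $\{x_1=x_2\}$. Hence (F) holds and (S) fails.
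\end{exmp}

\textbf{Holonomic networks.} We now assume that every closed walk has nonzero order. The weight vector may differ from one closed walk to another. This assumption cannot be weakened if all limit points of all walks are to be free of zero columns, since $E_C$ is a limit point of $C\vee C\vee\cdots$. Let
\[
\mu(N,r):=\max\Bigl\{\frac{N!}{n_1!\cdots n_r!}: n_i\ge1,\ n_1+\dots+n_r=N\Bigr\}.
\]

\begin{thm}\label{thm:hol}
Suppose that every closed walk of $D$ has nonzero order.
\begin{enumerate}
\item For every infinite walk $\gamma$ there are $r\leq N$ and probability vectors $p_1,\dots,p_r$ such that each element of $\cL(\gamma)$ equals $\sum_i\one_{B_i}p_i$ for some ordered partition $(B_1,\dots,B_r)$ of $[N]$, and
\[
|\cL(\gamma)|\le|Q|\,\mu(N,r).
\]
For each $1\le r\le N$, equality holds in an example with $|Q|=1$ and limit points of rank $r$.

\item Let $D$ be strongly connected. There are partitions $\pi_q$ of $[N]$, $q\in Q$, such that every walk $u$ from $q$ to $q'$ induces a bijection $\sigma_u:\pi_q\to\pi_{q'}$ with $P_u\one_B=\one_{\sigma_u(B)}$. For every rich walk $\gamma$ starting at $q$ there are probability vectors $p_B$, with support exactly $B\in\pi_q$, such that
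\begin{equation}\label{eq:limit}
\cL(\gamma)=\Bigl\{\sum_{B\in\pi_q}\one_{\sigma_u(B)}\,p_B : u\text{ a finite walk starting at }q\Bigr\}.
\end{equation}

\item Let $D$ be strongly connected and $q\in Q$. The union of the limit sets of the rich walks starting at $q$ is finite if and only if some weight vector $w$ has a finite orbit
\[
\mathcal O_w:=\{wP_C: C\text{ a closed walk based at }q\}.
\]
In that case, for each such walk there is $w'\in\mathcal O_w$ such that every $p_B$ is the normalized restriction of $w'$ to $B$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:derived}
Let $D$ be strongly connected. Suppose that its nodes carry weight vectors $w_q$ with $w_{q'}A_f=w_q$ for each edge $f$ from $q$ to $q'$. Then every infinite walk has at most $|Q|\,N!$ limit points. All rich walks starting at $q$ have the same limit set~\eqref{eq:limit}, in which $p_B$ is the normalized restriction of $w_q$ to $B$.
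\end{cor}

This follows because every closed walk based at $q$ fixes $w_q$. The derived graph of~\cite[Definition~3.3]{BBB} satisfies the hypothesis. Its nodes are positive vectors because a matrix with a periodic weight vector has no zero column. Neither the absence of bridges nor the condition on intersections of orbits plays a role. The cycles of $G$ may also be replaced by any finite family of edge sequences along which $w$ is periodic.

\begin{rem}
In~\cite{BBB}, walks in the derived graph are also read as right products $A_{f_1}A_{f_2}\cdots$, with $w_qA_f=w_{q'}$. This reading reduces to ours. Put $W_q=\diag(w_q)$. The matrices $A_f^*=W_{q'}^{-1}A_f^\top W_q$ are stochastic and satisfy the hypothesis of Corollary~\ref{cor:derived}. For a walk from $q_0$ to $q_t$, we have $A_{f_1}\cdots A_{f_t}=W_{q_0}^{-1}(A^*_{f_t}\cdots A^*_{f_1})^\top W_{q_t}$.
\end{rem}

\begin{rem}
Theorem~1 of~\cite{BBB} describes each limit point as a direct sum of a permutation matrix and rank-one blocks. In general, clusters with several states can be permuted too, as in~\eqref{eq:limit}. Take a triangle with $m=2$ and uniform $w$. Let two edges carry the identity, and let the third act on its ends by $\left[\begin{smallmatrix}0&J\\J&0\end{smallmatrix}\right]$, where $J$ is the $2\times2$ matrix with entries $\frac12$. (This matrix serves a similar purpose in~\cite{BDMM}.) One limit point then has an irreducible diagonal block of rank two that is not a permutation matrix.

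Also, the formula for $p_B$ in Corollary~\ref{cor:derived} needs more than exhaustiveness. With $N=3$, let $a$ average $x_1,x_2$ and let $b$ swap $x_2,x_3$. Both fix the uniform weight vector, yet the limit points of $aba\,bba\,bba\cdots$ have the row $(\frac14,\frac14,\frac12)$.
\end{rem}

\textbf{Deciding finiteness.} Conditions (F) and (S) involve infinitely many closed walks. For $Z=\emptyset$ they can nevertheless be tested.

\begin{thm}\label{thm:dec}
Given a schedule graph with rational matrices, it is PSPACE-complete to decide whether every infinite walk has a finite limit set. The problem remains PSPACE-hard for vector-valued gossip in arbitrary order on a complete graph.
\end{thm}

\section{Analysis and Proofs of Theorems}\label{sec:proof}

We first study idempotents that are limits of closed walks, and then the limit points of a single walk. These two ingredients give Theorem~\ref{thm:main}. The remaining subsections treat Theorems~\ref{thm:hol} and~\ref{thm:dec}.

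\subsection{Limit Idempotents}

A \emph{limit idempotent} is a matrix $E=E^2$ of the form $\lim_kP_{C_k}$, where the $C_k$ are exhaustive closed walks with a common basepoint. If $r=\rank E$, then $r$ eigenvalues of $P_{C_k}$ tend to $1$ and the others tend to $0$. Hence
\begin{equation}\label{eq:dim}
\dim U_{C_k}\le\rank E\quad\text{for all large }k .
\end{equation}

\begin{lem}\label{lem:nogap}
If {\rm(S)} fails, there is a limit idempotent $E=\lim_kP_{C_k}$ such that, for all $k$, the matrix $P_{C_k}$ is saturated and $\dim U_{C_k}<\rank E$.
\end{lem}
\begin{proof}
Choose exhaustive closed walks $u_k$ and eigenvalues $\lambda_k$ of $P_{u_k}$ with $|\lambda_k|<1$ and $|\lambda_k|\to1$. Passing to a subsequence, assume that the basepoint is constant and $P_{u_k}\to M$. Put $E=\lim_jM^{\nu j}$. For each $j$, choose $k_j$ so large that
\[
\|P_{u_{k_j}}^{\nu j}-M^{\nu j}\|\le1/j,\qquad |\lambda_{k_j}|^{\nu j}\ge1/2 .
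\]
Let $C_j=u_{k_j}^{\nu j}$. The matrices $P_{C_j}$ are saturated and tend to $E$. For large $j$, exactly $\rank E$ eigenvalues of $P_{C_j}$ have modulus at least $1/2$, and one of these has modulus less than $1$. Discard the first few terms.
\end{proof}

\begin{prop}\label{prop:rigid}
Conditions {\rm(F)} and {\rm(S)} together are equivalent to the following condition.
\begin{itemize}
\item[{\rm(R)}] Whenever $E=\lim_kP_{C_k}$ is a limit idempotent, $U_{C_k}=\ran E$ for infinitely many $k$.
\end{itemize}
\end{prop}
\begin{proof}
Assume (F) and (S), and let $r=\rank E$. By (S), the $r$ eigenvalues of $P_{C_k}$ that tend to $1$ eventually have modulus one. So $\dim U_{C_k}=r$ for large $k$. By (F), one space $U$ equals $U_{C_k}$ for infinitely many $k$. The matrix $E=\lim_kP_{C_k}^\nu$ fixes $U$ pointwise, and comparing dimensions gives $U=\ran E$.

Assume (R). Lemma~\ref{lem:nogap} gives (S). If (F) fails, choose exhaustive closed walks $C_k$ with a common basepoint and pairwise distinct periodic spaces. We may assume that $E_{C_k}$ converges to a matrix $E$, which is idempotent. If $j_k$ grows fast enough, the matrices of the walks $C_k^{\nu j_k}$ also tend to $E$. Their periodic spaces are pairwise distinct, which contradicts (R).
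\end{proof}

\subsection{Limit Points of a Single Walk}

Let $\gamma^{(s)}$ be the walk $\gamma$ with its first $s$ edges deleted. By compactness,
\begin{equation}\label{eq:tail}
\cL(\gamma)=\cL(\gamma^{(s)})\,P_\gamma(s:0).
\end{equation}

\begin{lem}\label{lem:tail}
Let $\gamma$ be an infinite exhaustive walk. There are $s\geq0$, $r\le N$ and a stochastic $R\in\R^{r\times N}$ of rank $r$ such that every element of $\cL(\gamma^{(s)})$ equals $HR$, with $H$ an absorption matrix of a limit idempotent of rank $r$.
\end{lem}
\begin{proof}
Write $P$ for $P_\gamma$. Call an increasing sequence of times $(t_k)$ \emph{good} if $\gamma$ is at the same node at all these times, $L_s:=\lim_kP(t_k:s)$ exists for every $s$, and $E:=\lim_kL_{t_k}$ exists. By a diagonal argument, every increasing sequence has a good subsequence. Passing to a further subsequence changes neither $L_s$ nor $E$.

For $s\le t$ we have
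\begin{equation}\label{eq:cocycle}
L_s=L_tP(t:s).
\end{equation}
Letting $t=t_k\to\infty$ gives $L_s=EL_s$. Letting $s=t_k\to\infty$ then gives $E=E^2$. If $l$ is large compared with $k$, then $P(t_l:t_k)$ is close to $L_{t_k}$ and is the matrix of an exhaustive closed walk. Thus $E$ is a limit idempotent.

Fix a good sequence, and write $E=H\Pi$ and $r=\rank E$. Let $(t'_k)$ be any other good sequence, with data $L'_s$, $E'=H'\Pi'$ and $r'$. Pass to subsequences along which $L'_{t_k}\to X$ and $L_{t'_k}\to Y$. By~\eqref{eq:cocycle} and its analogue for $L'$,
\[
L'_s=XL_s,\qquad L_s=YL'_s\qquad\text{for all }s .
\]
Letting $s$ tend to infinity along $(t'_k)$ and $(t_k)$, respectively, gives $E'=XY$ and $E=YX$. In the same way, $L'_s=E'L'_s$ and $L_s=EL_s$ give $X=E'X$ and $Y=EY$.

The stochastic matrices $\Sigma=\Pi'XH$ and $\Sigma'=\Pi YH'$ therefore satisfy
\[
\Sigma'\Sigma=\Pi YE'XH=\Pi EH=I_r,\qquad \Sigma\Sigma'=\Pi'XEYH'=\Pi'E'H'=I_{r'} .
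\]
So $r'=r$. A stochastic matrix with a stochastic inverse is a permutation matrix~\cite{DR}. Hence $H'\Sigma$ is an absorption matrix of $E'$, and
\[
L'_s=E'XEL_s=(H'\Sigma)(\Pi L_s)\qquad\text{for all }s.
\]

Choose $s$ with $\|L_s-E\|<1$ and put $R=\Pi L_s$. The matrix $L_s=HR$ is injective on $\ran E$, so $R$ has rank $r$. Every element of $\cL(\gamma^{(s)})$ is $L'_s$ for some good sequence, which completes the proof.
\end{proof}

The next lemma says that a finite limit set is eventually followed without error.

\begin{lem}\label{lem:shadow}
If $\cL(\gamma)$ is finite, there are $L(t)\in\cL(\gamma)$ such that $P_\gamma(t:0)-L(t)\to0$, and $L(t)=P_\gamma(t:s)L(s)$ whenever $s$ is large enough and $t\ge s$.
\end{lem}
\begin{proof}
Let $L(t)$ be an element of $\cL(\gamma)$ nearest to $P_\gamma(t:0)$. The first claim follows from compactness. It implies that $A_{f_{t+1}}L(t)-L(t+1)\to0$. This difference takes finitely many values, so it is eventually zero.
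\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume assertion 3. By Proposition~\ref{prop:rigid}, the range of each limit idempotent belongs to $\cU$. Its absorption matrices are therefore those of an exhaustive closed walk. Lemma~\ref{lem:tail} and~\eqref{eq:tail} give the stated form of the limit points, with $RP_\gamma(s:0)$ in place of $R$. Thus $|\cL(\gamma)|\le r!\,|\cU|\le N!\,|\cU|$. This proves assertion 2, which implies assertion 1.

Now assume assertion 1. We verify (R). Let $E=\lim_kP_{C_k}$ be a limit idempotent, and write $P_k=P_{C_k}$ and $\varepsilon_k=\|P_k-E\|$. Pass to a subsequence with $\sum_k\varepsilon_k<1$. The walk $\gamma=C_1\vee C_2\vee\cdots$ is exhaustive.

Since $E$ is idempotent and all factors have norm one, replacing the factors by $E$ one at a time gives
\[
\|P_l\cdots P_k-E\|\le\sum_{j\ge k}\varepsilon_j\qquad(l\ge k).
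\]
So the matrices $X_l=P_l\cdots P_1$ satisfy $\|X_l-EX_{k-1}\|\le\sum_{j\ge k}\varepsilon_j$ for $l\geq k$, and they form a Cauchy sequence. Its limit $L$ lies in $\cL(\gamma)$ and satisfies $L=EL$ and $\|L-E\|<1$. The inequality makes $L$ injective on $\ran E$. Hence $\ran L=\ran E$.

The set $\cL(\gamma)$ is finite, so Lemma~\ref{lem:shadow} applies. Let $t_k$ be the time at which $C_k$ ends. Then $L(t_k)\to L$, so $L(t_k)=L$ for large $k$. It follows that $P_kL=L$ for large $k$. Thus $\ran E\subseteq U_{C_k}$, and equality holds by~\eqref{eq:dim}. This proves (R), and Proposition~\ref{prop:rigid} gives assertion 3.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rich}]
Take $Z=\emptyset$. First, every limit $X$ of matrices $P_{u_k}$ has rank at least $r_*$. Indeed, we may assume that the $u_k$ have common endpoints, so that one walk $\zeta$ closes all of them. Each $P_\zeta P_{u_k}$ has at least $r_*$ eigenvalues of modulus one, and hence so does $P_\zeta X$.

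Let $\gamma$ be rich and let $\dim U_C=r_*$. Since $C^{\nu k}$ occurs in $\gamma$ for every $k$, the set $\cL(\gamma)$ contains a matrix of the form $E_CX$. This matrix has rank at least $r_*$, so its range is $U_C$. If there are infinitely many such spaces, then $\cL(\gamma)$ is infinite.

Suppose that there are finitely many, and apply Lemma~\ref{lem:tail}. All limit points of the rich walk $\gamma^{(s)}$ have rank $r$, so $r=r_*$ by the previous paragraph. Let $E=\lim_kP_{C_k}$ be a limit idempotent of rank $r_*$. By~\eqref{eq:dim}, $\dim U_{C_k}=r_*$ for large $k$. One of these spaces occurs infinitely often. It is fixed by $E=\lim_k P_{C_k}^\nu$, so it equals $\ran E$. Hence only finitely many matrices $H$ occur in Lemma~\ref{lem:tail}, and $\cL(\gamma)$ is finite by~\eqref{eq:tail}.
\end{proof}

\subsection{Closed Walks with Nonzero Order}

In this subsection and the next, every closed walk has nonzero order. Let $\delta$ be the least positive entry of the matrices $A_f$, and put $\eta=\delta^{|Q|2^N}$.

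\begin{lem}\label{lem:lower}
For every finite walk $u$, each positive entry of $P_u$ is at least $\eta$.
\end{lem}
\begin{proof}
Fix $j$ such that column $j$ of $P_u$ is nonzero. Let $y(t)$ be column $j$ of $P_u(t:0)$, with support $X_t$ and least positive entry $c_t$. Let $q_t$ be the node of $u$ at time $t$. Then $c_0=1$ and $c_{t+1}\ge\delta c_t$.

Suppose that $(q_s,X_s)=(q_t,X_t)$ with $s<t$, and put $X=X_s$ and $P=P_u(t:s)$. As $y(t)$ vanishes outside $X$, we have $P\one_X\le\one_X$. The matrix $P$ fixes a weight vector, which forces $P\one_X=\one_X$. So each positive entry of $y(t)$ is a convex combination of positive entries of $y(s)$, and $c_t\ge c_s$.

Starting at time $0$, jump to the last time with the same pair $(q_t,X_t)$, advance one step, and repeat until $u$ ends. The jumps do not decrease $c_t$, and there are at most $|Q|2^N$ single steps.
\end{proof}

\begin{lem}\label{lem:partition}
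Let $D$ be strongly connected. For each node $q$, choose among the matrices $P_C^\nu$ with $C$ based at $q$ one with the fewest ergodic classes. Call it $T_q$, and let $\pi_q$ be the partition of $[N]$ into its classes. For every walk $u$ from $q$ to $q'$, the matrix $P_u$ has no zero column, and there is a bijection $\sigma_u:\pi_q\to\pi_{q'}$ with $P_u\one_B=\one_{\sigma_u(B)}$.
\end{lem}
\begin{proof}
Each edge $f$ is the first edge of a closed walk, whose matrix fixes a weight vector. So $A_f$ has no zero column, and the same holds for all products.

Take a walk $\zeta$ from $q'$ to $q$. Then $M=T_qP_\zeta T_{q'}P_u$ is the matrix of a closed walk based at $q$. The rows of $T_q$ in a block of $\pi_q$ have equal supports, hence so do the same rows of $M^\nu$. The support of row $i$ of $M^\nu$ is the ergodic class of $i$. Thus each block of $\pi_q$ lies in a class of $M^\nu$. By minimality, the classes of $M^\nu$ are the blocks of $\pi_q$. Therefore, for $B\in\pi_q$,
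\[
Y\,T_{q'}P_u\one_B=\one_B,\qquad\text{where }Y=M^{\nu-1}T_qP_\zeta .
\]

An average of numbers in $[0,1]$ with positive coefficients equals $0$ or $1$ only if all these numbers have that value. Since $Y$ has no zero column, $T_{q'}P_u\one_B$ has entries in $\{0,1\}$. Since the blocks of $T_{q'}$ are positive, $P_u\one_B$ is the indicator of a union of blocks of $\pi_{q'}$. These unions are nonempty, and they partition $[N]$ because $P_u\one=\one$. Hence $|\pi_q|\le|\pi_{q'}|$. The reverse inequality follows by symmetry, so each union is a single block.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hol}}

\begin{proof}
\emph{Assertion 1.} Take $Z=\emptyset$. Each $P_C^\nu$ is block diagonal with positive blocks. Its absorption matrices are of the form $[\one_{B_1}\cdots\one_{B_r}]$ for ordered partitions of $[N]$, so (F) holds. By Lemma~\ref{lem:lower}, each block equals $\eta\one e_1^\top+(1-\eta)X$, where $e_1$ is the first unit vector and $X$ is stochastic. A left eigenvector of the block for an eigenvalue other than $1$ annihilates $\one$. That eigenvalue therefore has modulus at most $1-\eta$, and (S) holds with $\kappa=(1-\eta)^{1/\nu}$.

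Take $s,r,R$ from Lemma~\ref{lem:tail}. By Proposition~\ref{prop:rigid}, each element of $\cL(\gamma^{(s)})$ is $HR$ with $H=[\one_{B_1}\cdots\one_{B_r}]$. By~\eqref{eq:tail}, the limit points of $\gamma$ have the stated form, where the $p_i$ are the rows of $RP_\gamma(s:0)$. It remains to bound $|\cL(\gamma^{(s)})|$.

Apply Lemma~\ref{lem:shadow} to $\gamma^{(s)}$. Assign each limit point $L$ to a node that is visited at infinitely many times $t$ with $L(t)=L$. If $HR$ and $H'R$ are assigned to the same node, then $P_CHR=H'R$ for some closed walk $C$. As $R$ has full row rank, $P_CH=H'$. A weight vector $w$ fixed by $P_C$ then satisfies $wH=wH'$.

We now use Lubell's counting argument~\cite{Lub}. Call a linear ordering of $[N]$ \emph{compatible} with $H$ if it lists $B_1$ first, then $B_2$, and so on. Suppose that an ordering is compatible with both $H$ and $H'$. For each $i$, the sets $B_1\cup\dots\cup B_i$ and $B'_1\cup\dots\cup B'_i$ are initial segments of equal $w$-weight. They coincide, so $H=H'$. Each $H$ has $\prod_i|B_i|!\ge N!/\mu(N,r)$ compatible orderings. Hence at most $\mu(N,r)$ limit points are assigned to each node.

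For sharpness, let $E$ average uniformly within the blocks of a partition whose sizes attain $\mu(N,r)$. Take one node, with loops carrying $E$ and all permutation matrices. These matrices fix the uniform weight vector. Apply $E$ once, and then apply permutations so that each matrix $\Sigma E$ is reached infinitely often. There are $\mu(N,r)$ such matrices, all of rank $r$.

\emph{Assertion 2.} Lemma~\ref{lem:partition} supplies $\pi_q$ and $\sigma_u$. Let $\sigma_t$ be the bijection induced by the first $t$ edges of $\gamma$, and fix $B\in\pi_q$. The rows of $P_\gamma(t:0)$ indexed by $\sigma_t(B)$ are supported in $B$, and their convex hull decreases with $t$. Each occurrence of the closed walk defining $T_q$ multiplies the diameter of this hull by at most $1-\eta$. As $\gamma$ is rich, the hulls shrink to a probability vector $p_B$. Thus
\begin{equation}\label{eq:asym}
P_\gamma(t:0)-\sum_{B\in\pi_q}\one_{\sigma_t(B)}\,p_B\longrightarrow0 .
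\end{equation}
For $j\in B$, column $j$ of $P_\gamma(t:0)$ has an entry of size at least $\eta$, by Lemmas~\ref{lem:lower} and~\ref{lem:partition}. That entry lies in a row of $\sigma_t(B)$. So $p_B$ is positive on $B$.

It remains to show that each element of the finite set $\Theta=\{\sigma_u:u\text{ starts at }q\}$ equals $\sigma_t$ infinitely often. Every walk starting at $q$ extends to a closed walk inducing the identity: close it up and take a power. Concatenating such extensions gives a closed walk $C$ whose initial segments realize all of $\Theta$. If $C$ occurs in $\gamma$ from time $s$ on, then $\sigma_t$ takes all the values $\sigma\circ\sigma_s$ with $\sigma\in\Theta$. The map $\sigma\mapsto\sigma\circ\sigma_s$ is an injection of $\Theta$ into itself, so these values exhaust $\Theta$. Since $C$ occurs infinitely often, \eqref{eq:limit} follows.

\emph{Assertion 3.} Suppose that $\mathcal O_w$ is finite, and let $\gamma$ be a rich walk starting at $q$. There are infinitely many return times to $q$ at which $wP_\gamma(t:0)$ equals a fixed $w'\in\mathcal O_w$ and $\sigma_t$ equals a fixed $\sigma$. By~\eqref{eq:asym},
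\[
w'=\sum_{B\in\pi_q}(w\one_{\sigma(B)})\,p_B .
\]
The coefficients are positive, so $p_B$ is the normalized restriction of $w'$ to $B$. By~\eqref{eq:limit}, the union of the limit sets is finite.

Conversely, suppose that the union is finite. Take a rich walk $\gamma$ starting at $q$ and some $L\in\cL(\gamma)$. By assertion 2, $w=\one^\top L/N$ is a weight vector. For a closed walk $C$ based at $q$, the walk $C\vee\gamma$ is rich and has the limit point $LP_C$. So $wP_C=\one^\top LP_C/N$ takes finitely many values.
\end{proof}

\subsection{Testing the Two Conditions}

From now on $Z=\emptyset$. Call a pair $(u,v)$ of closed walks \emph{admissible} if they have the same basepoint, $P_u$ and $P_v$ are saturated, and $\beta(P_vP_u)=\beta(P_u)$.

\begin{prop}\label{prop:pairs}
Condition {\rm(F)} holds if and only if
\begin{equation}\label{eq:pairs}
P_v^N(P_v-I)E_u=0\quad\text{for every admissible pair }(u,v).
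\end{equation}
\end{prop}

The proof uses the McNaughton--Zalcstein theorem~\cite{MZ}: \emph{a finitely generated semigroup of matrices over a field is finite if each of its elements has finitely many distinct powers.} We also need the following lemma.

\begin{lem}\label{lem:abs}
Let $P$ be saturated with absorption matrix $H$, and let $X$ be stochastic with $\beta(XP)=\beta(P)$. For $j\geq1$, let $H_j$ be the absorption matrix of $XP^j$, with the same numbering of the classes. Then $P^jH_j\to H$ and $H_j\to XH$.
\end{lem}
\begin{proof}
The matrix $XP^j$ has the pattern of $P$, hence the same classes. Put $E=\lim_jP^j$. By~\eqref{eq:EH}, $EH_j=H$, so $\|P^jH_j-H\|\le\|P^j-E\|\to0$. Finally, $H_j=XP^jH_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pairs}]
Assume (F), so that closed walks have finitely many absorption matrices in all. Let $(u,v)$ be admissible and let $H$ be an absorption matrix of $P_u$. By Lemma~\ref{lem:abs} with $P=P_u$ and $X=P_v^k$, each $P_v^kH$ lies in this finite set. The sequence $P_v^kH$ converges, so it is eventually constant. The columns of $(P_v-I)H$ therefore lie in $\ker P_v^k$ for some $k$, and hence in $\ker P_v^N$. This is~\eqref{eq:pairs}.

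Conversely, assume~\eqref{eq:pairs}. Fix a node $q$ and an idempotent pattern $b$ of some closed walk based at $q$, and number the classes of $b$. Let $\mathcal H$ be the set of absorption matrices $H_u$ of the closed walks $u$ based at $q$ with $\beta(P_u)=b$. Since $U_C=U_{C^\nu}$, it suffices to prove that $\mathcal H$ is finite.

\emph{Step 1: a finitely generated semigroup.} The \emph{type} of a possibly empty walk $\xi$ starting at $q$ is the pair formed by its last node and the pattern $\beta(P_\xi)b$. The type of $\xi\vee\zeta$ depends only on $\zeta$ and on the type of $\xi$. Put $\tau_0=(q,b)$. Call the type of $\xi$ \emph{returning} if $\xi\vee\zeta$ has type $\tau_0$ for some $\zeta$.

For a returning type $\tau$, let $V_\tau$ be the span of the columns of all $P_\xi H$, with $\xi$ of type $\tau$ and $H\in\mathcal H$. Let $V$ be the external direct sum of these finitely many spaces. Whenever an edge $f$ leads from a returning type $\tau$ to a returning type $\tau'$, consider the operator on $V$ that acts as $A_f:V_\tau\to V_{\tau'}$ and vanishes on the other summands. Let $\mathcal S$ be the semigroup generated by these finitely many operators.

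\emph{Step 2: each element has finitely many powers.} A nonzero element of $\mathcal S$ acts as $P_v:V_\tau\to V_{\tau'}$, where $v$ is a walk leading from $\tau$ to $\tau'$, and it vanishes on the other summands. If $\tau\ne\tau'$, its square is zero. Suppose that $\tau=\tau'=(q',b')$. Then $v$ is a closed walk based at $q'$, and $\beta(P_v)b'=b'$.

Take $\xi$ of type $\tau$, a walk $\zeta$ such that $\xi\vee\zeta$ has type $\tau_0$, and $H_u\in\mathcal H$. The closed walk $u_j=\zeta\vee u^j\vee\xi$ is based at $q'$. It has matrix $P_\xi P_u^jP_\zeta$ and pattern $b'\beta(P_\zeta)$. This pattern is idempotent, because $\beta(P_\zeta)b'=b$ and $b'b=b'$. It is also unchanged under left multiplication by $\beta(P_v)$. So $(u_j,v^\nu)$ is admissible.

Apply Lemma~\ref{lem:abs} with $P=P_u$ and $X=P_\zeta P_\xi$. Since $XP_u^jH_j=H_j$, the columns of $P_\xi P_u^jH_j$ are fixed by $P_{u_j}$. By~\eqref{eq:pairs}, they are annihilated by $P_v^{\nu N}(P_v^\nu-I)$. Letting $j\to\infty$, we obtain the same for the columns of $P_\xi H_u$. Thus $P_v^{\nu(N+1)}=P_v^{\nu N}$ on $V_\tau$, as required.

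\emph{Step 3: conclusion.} By the McNaughton--Zalcstein theorem, $\mathcal S$ is finite. A closed walk $u$ based at $q$ with pattern $b$ leads from $\tau_0$ to $\tau_0$ through returning types. Hence the restrictions of these matrices $P_u$ to $V_{\tau_0}$ form a finite set. Fix $H_0\in\mathcal H$. Its columns lie in $V_{\tau_0}$, and $H_u=\lim_jP_u^jH_0$ by~\eqref{eq:EH}. So $H_u$ is determined by the restriction of $P_u$, and $\mathcal H$ is finite.
\end{proof}

We turn to (S). Let $\mathcal A$ be a finite set of stochastic matrices. A state is \emph{recurrent} for a matrix if it lies in one of its ergodic classes. A \emph{leak} of $\mathcal A$ is a sequence of saturated products $P_k$ of elements of $\mathcal A$, converging to a saturated matrix $M$, such that for two states $i,j$ recurrent for $M$,
\[
M_{ij}=0\quad\text{and}\quad(P_k)_{ij}>0\text{ for all }k .
\]
A set without leaks is called \emph{leaktight}. We use the following result of~\cite{FGKO}: \emph{whether a finite set of rational stochastic matrices is leaktight can be decided in polynomial space.}

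\begin{lem}\label{lem:leak}
The schedule graph with one node and loops carrying $\mathcal A$ satisfies {\rm(S)} if and only if $\mathcal A$ is leaktight.
\end{lem}
\begin{proof}
Assume (S). Let saturated products $P_k$ tend to a saturated $M$ with $r$ classes. We may assume that all $P_k$ have the same pattern. Exactly $r$ eigenvalues of $P_k$ tend to $1$, and the others stay away from the unit circle. By (S), $P_k$ has $r$ classes. Each of them is a closed set for $M$, so it contains a class of $M$. By counting, it contains exactly one, and all classes of $M$ arise in this way. If $i,j$ are recurrent for $M$ and $(P_k)_{ij}>0$, then $i$ and $j$ lie in one class of $P_k$, hence in one class of $M$. So $M_{ij}>0$, and there is no leak.

If (S) fails, Lemma~\ref{lem:nogap} gives saturated products $P_k$ tending to an idempotent $E$ that has more classes than $P_k$. Again assume that their pattern is constant. From each state, $P_k$ reaches some class of $P_k$. So there are states $i,i'$ in different classes of $E$ from which $P_k$ reaches the same class $K$. The set $K$ is closed for $E$, so it contains a state $j$ recurrent for $E$. One of $E_{ij}$ and $E_{i'j}$ is zero. Both $(P_k)_{ij}$ and $(P_k)_{i'j}$ are positive, since $P_k$ is saturated. This is a leak.
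\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

\begin{proof}
By Theorem~\ref{thm:main}, for the upper bound it suffices to test (S) and (F).

\emph{Testing {\rm(S)}.} For an edge $f$ from $q$ to $q'$, define a stochastic matrix $\hat A_f$ on $(Q\times[N])\cup\{\bot\}$. Its block with rows $\{q'\}\times[N]$ and columns $\{q\}\times[N]$ is $A_f$. Every other row is the unit vector at $\bot$. Delete the absorbing state $\bot$ from a product $\hat A_{f_k}\cdots\hat A_{f_1}$. The result is nilpotent unless $f_1\cdots f_k$ is a closed walk $C$, in which case its only nonzero block is the diagonal block $P_C$. By Lemma~\ref{lem:leak}, $D$ satisfies (S) exactly when $\{\hat A_f\}$ is leaktight. This can be decided in polynomial space.

\emph{Testing {\rm(F)}.} For an $N\times N$ matrix $X$, let $g_{r,X}(z)$ be the quotient in the Euclidean division of its characteristic polynomial by $(z-1)^r$. If $P_u$ is saturated with $r$ classes, the Cayley--Hamilton theorem gives $g_{r,P_u}(P_u)=g_{r,P_u}(1)E_u$, and $g_{r,P_u}(1)\ne0$. Put
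\[
\Phi_r(X,Y)=Y^N(Y-I)\,g_{r,X}(X).
\]
Its entries are integer polynomials of degree at most $d=3N+1$. By Proposition~\ref{prop:pairs}, (F) fails exactly when $\Phi_r(P_u,P_v)\ne0$ for an admissible pair, where $r$ is read from the pattern of $P_u$.

We bound the lengths of $u$ and $v$ by the span argument used for the equivalence of automata~\cite{Tze}. Let $\theta(X)$ be the vector of the $h=\binom{N^2+d}{d}$ monomials of degree at most $d$ in the entries of $X$. For each edge $f$, the vector $\theta(A_fX)$ is a linear function of $\theta(X)$. Fix a starting node. For each final node and each pattern, form the span of the vectors $\theta(P_\xi)$ over the walks $\xi$ with these data and of length between $1$ and $\ell$. If none of the spans grows when $\ell$ increases by one, then none grows later. So they are constant from $\ell_0=|Q|2^{N^2}h$ on. Applying this first to $u$ and then to $v$, we may assume that both have length at most $\ell_0$, which is exponential in the input size.

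Let $\Delta$ be a common denominator of the input. The matrix $\Delta^{d\ell_0}\Phi_r(P_u,P_v)$ has integer entries with at most exponentially many bits. Given a nonzero entry, there is therefore a prime with polynomially many bits that divides neither this entry nor $\Delta$. A nondeterministic machine guesses a prime not dividing $\Delta$, and then guesses $u$ and $v$ edge by edge. It stores only their endpoints, their patterns and their matrices modulo the prime. It accepts if the pair is admissible and $\Phi_r(P_u,P_v)$ is nonzero modulo the prime. It uses polynomial space, and it can accept exactly when (F) fails. By Savitch's theorem, (F) can be decided in polynomial space.

\emph{Hardness.} It is PSPACE-complete to decide whether given complete deterministic finite automata accept a common word~\cite{Koz}. Consider $k$ automata with initial states $s_1,\dots,s_k$. Let $\Omega$ be the disjoint union of their state sets, and let $s\cdot a$ be the state reached from $s$ on the letter $a$. Use coordinates indexed by $\Omega\cup\{o,g\}$, and put $\bar x=\frac1k\sum_ix_{s_i}$. The following updates are allowed in any order:
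\begin{itemize}
\item for each letter $a$, the update $T_a$ sets $x_s\leftarrow x_{s\cdot a}$ for all $s\in\Omega$;
\item $T_\#$ sets $x_s\leftarrow\bar x$ for accepting $s$, sets $x_s\leftarrow x_o$ for the other $s\in\Omega$, and sets $x_g\leftarrow\frac12(x_g+\bar x)$;
\item $T_*$ sets $x_g\leftarrow x_o$.
\end{itemize}

Suppose that all the automata accept $a_1\cdots a_l$. Start from the indicator vector of the accepting states. A \emph{round} applies $T_{a_l},\dots,T_{a_1},T_\#$ in this order. It restores the coordinates in $\Omega$ and replaces $x_g$ by $\frac12(x_g+1)$. For $j=1,2,\dots$, apply $T_*$ followed by $j$ rounds. Then $x_g$ takes each value $1-2^{-i}$ infinitely often, so the limit set is infinite.

Suppose that there is no common word. If $T_\#$ occurs finitely often, the later factors are stochastic matrices with entries in $\{0,1\}$, and the product takes finitely many values. Let $T_\#$ occur infinitely often, and take any initial vector. Subtracting a multiple of $\one$, assume that $x_o=0$. Just after an occurrence of $T_\#$, the restriction of $x$ to $\Omega$ is $c$ times the indicator of the accepting states, for some $c$. Just before the next occurrence, each $x_{s_i}$ is $0$ or $c$, and at least one is $0$. So $|\bar x|\le(1-1/k)|c|$. Hence the coordinates in $\Omega$ tend to $0$, and so does $x_g$. The product therefore converges.

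Thus all limit sets are finite exactly when there is no common word. The construction in Section~\ref{sec:prelim} realizes these updates as gossip on a complete graph. Since PSPACE is closed under complement, the proof is complete.
\end{proof}

\section{Summary and outlook}\label{sec:end}

We have characterized the schedule graphs in which every infinite exhaustive walk has a finite limit set. The criterion separates two effects that appear together in~\cite{BBB}. Finiteness of each limit set is controlled by the periodic column vectors of closed walks and by a spectral gap. When the schedule graph is strongly connected and all closed walks have nonzero order, a weight vector with a finite orbit is exactly what confines the limits of all rich walks to one finite set.

Three questions are not settled here. First, Theorem~\ref{thm:main} holds for every $Z$, but our decision procedure covers only $Z=\emptyset$. Second, Lemma~\ref{lem:shadow} relies on there being finitely many update matrices, so infinite families need a different argument. Third, the bound $r!\,|\cU|$ is explicit only when $|\cU|$ can be estimated, as it can for closed walks of nonzero order. It would be useful to know how large a finite $\cU$ can be in terms of $N$ and the size of $D$.

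\end{document}
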